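# Self-Distillation for Gaussian Process Regression with Learned Hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data-centric self-distillation for Gaussian process regression when every student chooses its hyperparameters by maximum marginal likelihood. With fixed hyperparameters, distillation is known to amplify regularization and to collapse unless the original targets are mixed in. We show that tuning reverses both conclusions. Without the original targets, a student with a fixed kernel estimates the noise to be exactly zero and reproduces the mean of its teacher. If the kernel is also learned, from an arbitrary family, the predictions converge and retain at least a fraction $R^2$ of the squared norm of the data. Here $R^2$ is the first model's likelihood-ratio coefficient of determination, and the bound is sharp. When the original targets are mixed in with weight $\alpha$, there is a phase transition. For a well-specified model with eigenvalue decay $i^{-b}$, the optimal error rate is preserved if $\alpha>b^{-b/(b-1)}$ or $\alpha=0$, while repeated distillation overfits and is inconsistent if $0<\alpha<b^{-b/(b-1)}$. Weighting the likelihoods instead of the targets removes the transition.

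## 1 Introduction and Problem Setting

In this paper, we ask what self-distillation does to a Gaussian process (GP) that is allowed to tune itself. In the data-centric procedure of Borup and Andersen (2023), each model is fitted to the posterior mean of its predecessor. Their regression results take the noise parameters as given, and the means are then those of iterated kernel ridge regression. A GP, however, comes with its own rule for choosing hyperparameters: maximize the marginal likelihood. Borup and Andersen use this rule in their classification example but do not analyze it. With this rule, the iteration is nonlinear even for regression.

**Distillation on predictions alone.** With a constant noise parameter, each step shrinks the predictions, and they tend to zero. A tuned student can instead detect that its targets have already been smoothed. We show that this prevents collapse whenever the first model fits the data better than white noise.

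**Distillation with the original targets.** Borup and Andersen (2023) also propose training on a convex combination of the original targets, with weight $\alpha$, and the previous predictions. For fixed hyperparameters, the limit is a ridge estimate whose penalty is amplified by $1/\alpha$ (Borup and Andersen, 2021). A tuned student sees the noise at a fraction $\alpha$ of its true size, except for the part its predecessor fitted, which appears at full size. It takes that part for signal. We determine when this feedback becomes unstable.

Our **contributions** are the following:

- For a fixed kernel and $\alpha=0$, we prove that the mean never changes after the first fit, while the posterior variance shrinks.
- For any family of kernels and $\alpha=0$, we prove sharp, non-asymptotic bounds on the total movement and shrinkage of the predictions.
- For $\alpha>0$, we find the critical weight below which distillation is inconsistent, and the exact limiting error above it. We also give a modification that is stable for every weight.

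Section 2 defines the procedure. Section 3 treats $\alpha=0$, Section 4 treats $\alpha>0$, and Section 5 discusses earlier work. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Marginal likelihood

We use the standard regression model (Rasmussen and Williams, 2006) with prior $\mathcal{GP}(0,\sigma^2k)$ and noise variance $\sigma^2\gamma$. The kernel matrix $\mathbf K$ at the $N$ training inputs is assumed positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Write
$$s_\gamma(\lambda)=\frac{\lambda}{\lambda+\gamma},\qquad d(\gamma)=\sum_{i=1}^N s_\gamma(\lambda_i).$$
For targets $\mathbf z$, the posterior mean at the training inputs is $s_\gamma(\mathbf K)\mathbf z$, and $d(\gamma)$ is its effective number of parameters.

The marginal likelihood $\mathcal N(\mathbf z\mid \mathbf 0,\sigma^2(\mathbf K+\gamma\mathbf I))$ is maximized over $\sigma^2$ at $\mathbf z^\top(\mathbf K+\gamma \mathbf I)^{-1}\mathbf z/N$. The maximum is $(2\pi eP/N)^{-N/2}$, where
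$$P(\mathbf z;\mathbf K,\gamma)=\mathbf z^\top(\mathbf K+\gamma\mathbf I)^{-1}\mathbf z\;\det(\mathbf K+\gamma\mathbf I)^{1/N}.$$
This function extends continuously to $\gamma\in[0,\infty]$. The endpoint $\gamma=\infty$ is the white-noise model, with $P=\|\mathbf z\|^2$ and $s_\infty=0$.

### 2.2 Tuned self-distillation

Let $\mathbf y\neq\mathbf 0$ be the observed targets, let $\alpha\in[0,1]$, and let $\mathcal K$ be a set of positive definite kernel matrices. Starting from $\mathbf y_0=\mathbf y$, define for $t\ge1$
$$\mathbf z_t=\alpha\mathbf y+(1-\alpha)\mathbf y_{t-1},\qquad (\mathbf K_t,\gamma_t)\in\operatorname*{arg\,min}_{\mathcal K\times[0,\infty]}P(\mathbf z_t;\cdot,\cdot),\qquad \mathbf y_t=s_{\gamma_t}(\mathbf K_t)\mathbf z_t .$$
Step 1 is an ordinary tuned GP, which we call the teacher. We write $\sigma_t^2$ and $d_t$ for the amplitude and the effective number of parameters at step $t$. We assume that the minima are attained, as they are when $\mathcal K$ is compact. Ties may be broken arbitrarily.

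By a *fixed kernel* we mean $\mathcal K=\{\mathbf K\}$, with $\mathbf K$ not a multiple of $\mathbf I$. The amplitude and the noise are still tuned in that case.

## 3 Self-Distillation on Predictions Alone

Throughout this section $\alpha=0$, and no assumption is made on how $\mathbf y$ was generated.

### 3.1 Fixed Kernel

**Theorem 3.1.** *For a fixed kernel, suppose that $0<\gamma_1<\infty$. Then for every $t\ge2$ the marginal likelihood has a unique maximizer, namely*
$$\gamma_t=0,\qquad \sigma_t^2=\frac{d_1}{N}\,\sigma_1^2 .$$
*At every input, the posterior mean at step $t$ equals that of the teacher. The posterior variance is at most $d_1/N$ times that of the teacher, and it vanishes at the training inputs.* (Proof in appendix.)

Tuned distillation therefore adds no regularization. Its only effect is to make the model more confident.

### 3.2 Learned Kernel

Now $\mathcal K$ may range over length scales, sums of kernels, or the weights of a deep kernel. The students can then keep smoothing (see Section 3.3), but their combined effect is bounded.

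Let $L_1$ be the maximized marginal likelihood of the teacher and $L_0$ that of the white-noise model. The coefficient of determination of Cox and Snell (1989) is
$$R^2=1-(L_0/L_1)^{2/N}=1-\frac{P(\mathbf y;\mathbf K_1,\gamma_1)}{\|\mathbf y\|^2}.$$

**Theorem 3.2.** *For any family $\mathcal K$, the sequence $\mathbf y_t$ converges, and*
$$\inf_t\|\mathbf y_t\|^2\ge R^2\|\mathbf y\|^2,\qquad \sum_{t\ge1}\|\mathbf y_t-\mathbf y_{t-1}\|\le\sqrt{1-R^2}\,\|\mathbf y\|. \tag{1}$$
*Moreover, the total movement after the teacher satisfies*
$$\sum_{t\ge2}\|\mathbf y_t-\mathbf y_{t-1}\|\le\frac{d_1}{N}\sqrt{1-R^2}\,\|\mathbf y\|.$$
(Proof in appendix.)

Thus collapse is impossible when $L_1>L_0$. The bounds contain no measure of the complexity of $\mathcal K$, and they can be evaluated before any student is trained.

### 3.3 Illustrative Examples

**The bounds in (1) are sharp.** Take $\mathbf K=\operatorname{diag}(1,N^{-2},\dots,N^{-2})$ and a unit vector $\mathbf y$ with first coordinate $\sqrt a$, where $0<a<1$. For large $N$, the fitted covariance is $\operatorname{diag}\big(a,\frac{1-a}{N-1},\dots,\frac{1-a}{N-1}\big)$. Hence $\gamma_1\asymp1/N$ and
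$$1-R^2=Na^{1/N}\Big(\frac{1-a}{N-1}\Big)^{1-1/N}\longrightarrow1-a .$$
Since $s_{\gamma_1}(1)\to1$ and $s_{\gamma_1}(N^{-2})\to0$, we have $\|\mathbf y_1\|^2\to a$ and $\|\mathbf y_1-\mathbf y\|^2\to1-a$.

**Theorem 3.1 needs a fixed kernel.** Let $N=2$, and let $\vartheta$ be the angle between $\mathbf z$ and the leading eigenvector of $\mathbf K$. Then $P\ge\|\mathbf z\|^2|\sin2\vartheta|$, with equality exactly when $\mathbf K+\gamma\mathbf I$ has condition number $\cot^2\vartheta$.

Take $\mathbf y=(\sqrt2,1)$. Let $\mathcal K$ consist of $\operatorname{diag}(3,1)$ and a copy of $\operatorname{diag}(9,1)$ whose leading eigenvector is rotated slightly away from $\mathbf y$. The teacher selects the first kernel with $\gamma_1=1$. Its predictions have $\cot^2\vartheta=4.5$, which the first kernel cannot reach. For a small enough rotation, the student therefore selects the second kernel, with $\gamma_2>0$.

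## 4 Self-Distillation with the Original Targets

From here on the kernel is fixed.

### 4.1 A Single Step

**Proposition 4.1.** *If $0<\alpha<1$ and $0<\gamma_1<\infty$, then $\gamma_2<\alpha\gamma_1$. Consequently $\mathbf y_2=h(\mathbf K)\mathbf y$ for a function with $h(\lambda)>s_{\gamma_1}(\lambda)$ for all $\lambda>0$.* (Proof in appendix.)

The first student shrinks every eigendirection *less* than the teacher does. With fixed hyperparameters, it shrinks every eigendirection more.

### 4.2 Many Steps

To see how far this goes, we consider a well-specified model with growing $N$. Rescaling $\mathbf K$ does not affect the predictions, so we normalize its eigenvalues. They may depend on $N$.

**Assumption 4.2.** There are constants $b>1$ and $C\ge1$ such that $C^{-1}i^{-b}\le\lambda_i\le Ci^{-b}$ for all $i\le N$. Moreover, $i^b\lambda_i\to1$ whenever $i\to\infty$ and $i/N\to0$. The data are $\mathbf y=\mathbf f+\boldsymbol\varepsilon$ with independent $\mathbf f\sim\mathcal N(\mathbf 0,\mathbf K/\gamma_*)$ and $\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\mathbf I)$, where $N\gamma_*$ is a positive constant.

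The scaling of $\gamma_*$ keeps the signal-to-noise ratio per observation of order one. We measure the error by
$$E_t=\frac1N\,\mathbb E\big[\|\mathbf y_t-\mathbf f\|^2\mid\mathbf y\big].$$
The smallest error of any estimator is $E_*=d(\gamma_*)/N\asymp N^{1/b-1}$, attained by $s_{\gamma_*}(\mathbf K)\mathbf y$. Put
$$p=\frac1b,\qquad \alpha_c=b^{-b/(b-1)},\qquad \Phi(r)=(1-p)r^{-p}+p\,r^{1-p}.$$
As shown in the appendix, $\Phi(r)$ is the limiting error of $s_{r\gamma_*}(\mathbf K)\mathbf y$ relative to $E_*$.

**Theorem 4.3.** *Under Assumption 4.2, the following hold as $N\to\infty$.*

**(A)** *Let $\alpha_c<\alpha\le1$, and put*
$$r=\frac{b\,\alpha^{1-1/b}-1}{b-1}\in(0,1].$$
*For every $\epsilon>0$ there is a $T$, independent of $N$, such that with probability tending to one,*
$$|\gamma_t/\gamma_*-\alpha r|\le\epsilon\quad\text{and}\quad|E_t/E_*-\Phi(r)|\le\epsilon\qquad\text{for all }t\ge T.$$

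**(B)** *If $\alpha=\alpha_c$, then $\limsup_{t\to\infty}E_t/E_*\to\infty$ in probability.*

**(C)** *If $0<\alpha<\alpha_c$, there are constants $c,\Lambda>0$ such that, with probability tending to one, every block of $\lceil\Lambda\log N\rceil$ consecutive steps contains a step with $E_t\ge c$.*

**(D)** *If $\alpha=0$, then $\sup_{t\ge1}|E_t/E_*-1|\to0$ in probability.*

(Proof in appendix.)

A small positive weight on the original targets is therefore worse than none. In case (C), the teacher is asymptotically optimal, yet within $O(\log N)$ steps a student has an error that does not decrease with $N$. If the iteration converges, its limit has error at least $c$.

The threshold comes from a single equation. If the predictions settle at $s_{r\gamma_*}(\mathbf K)\mathbf y$, the student's likelihood equation becomes, in the limit,
$$\alpha^{p-1}\big(p+(1-p)r\big)=1 .$$
The term $p$ comes from the noise and the term $(1-p)r$ from the signal. For $\alpha<\alpha_c$, the noise term alone makes the left side exceed one, and the student lowers the penalty further.

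### 4.3 Weighting the Likelihoods

Instead of mixing the targets, one can use the weighted likelihood $p(\mathbf y\mid\mathbf f)^\alpha\,p(\mathbf y_{t-1}\mid\mathbf f)^{1-\alpha}$. For given hyperparameters, this yields the same posterior as training on $\mathbf z_t$, since the two squared losses differ by a term that does not involve $\mathbf f$. That term does, however, enter the estimate of the noise.

**Proposition 4.4.** *Under Assumption 4.2, suppose that each step maximizes the integral of the weighted likelihood against the prior. Then the conclusion of Theorem 4.3(A) holds for every $\alpha\in(0,1]$, with $r$ replaced by $(b\,\alpha^{-1/b}-1)/(b-1)$.* (Proof in appendix.)

### 4.4 Illustrative Example

The Brownian motion kernel $k(x,x')=\min(x,x')$ at the inputs $x_j=j/N$ has eigenvalues
$$\Big(4N\sin^2\frac{(2i-1)\pi}{4N+2}\Big)^{-1}.$$
After multiplication by $\pi^2/N$, these satisfy Assumption 4.2 with $b=2$. Hence $\alpha_c=1/4$ and $r=2\sqrt\alpha-1$.

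The table gives the long-run error relative to $E_*$. Its entries are evaluations of the formulas above. For the first row we use the limit $s_{\gamma_*/\alpha}(\mathbf K)\mathbf y$ of Borup and Andersen (2021).

| $\alpha$ | 0 | 0.04 | 0.16 | 0.26 | 0.36 | 1 |
|---|---|---|---|---|---|---|
| Fixed $\gamma_t=\gamma_*$ | collapses | 2.60 | 1.45 | 1.24 | 1.13 | 1 |
| Tuned, mixed targets | 1 | inconsistent | inconsistent | 3.62 | 1.34 | 1 |
| Tuned, weighted likelihoods | 1 | 1.67 | 1.25 | 1.15 | 1.09 | 1 |

The threshold is lower for smoother kernels. It decreases from $1/e$ to $0$ as $b$ goes from $1$ to $\infty$, and is about $0.157$ at $b=4$.

## 5 Related Works

**Self-distillation.** The closest works are Borup and Andersen (2021, 2023) and Mobahi et al. (2020). Mobahi et al. also choose a new penalty at each step, but do so by prescribing the training error, and their iterates collapse. Das and Sanghavi (2023), Pareek et al. (2024) and Lecoiu et al. (2026) study what distilled ridge estimators can achieve when weights and penalties are chosen to minimize the true risk. Dang et al. (2026) characterize the optimal mixing weight and estimate it by generalized cross-validation. In our setting each student treats its own targets as data, and we are not aware of an earlier analysis of the resulting dynamics. The failure in Theorem 4.3(C) also differs from the model collapse of Shumailov et al. (2024), since nothing is resampled.

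**Marginal likelihood.** The criterion $P$ is the generalized maximum likelihood criterion of Wahba (1985), and Stein (1990) studies its behavior for a single fit under a stochastic model. Writing the likelihood equations in terms of the effective number of parameters is due to MacKay (1992). We use that form in (2) below. We prove consistency of the teacher's estimate along the way but do not claim it as new.

## 6 Conclusion

Tuning by marginal likelihood changes the known behavior of self-distillation. Training on predictions alone is stable for every family of kernels. Mixing in the original targets reduces regularization and, below an explicit weight, destroys consistency. Weighting the likelihoods avoids this.

Theorem 4.3 concerns a fixed, well-specified kernel and the error at the training inputs. Below the threshold, we show that overfitting recurs in every block of $O(\log N)$ steps. Whether the iteration converges there remains open, as does the corresponding theory for classification.

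## A Proofs of the Non-Asymptotic Results

Let $G(\gamma)$ and $H(\gamma)$ be the geometric and harmonic means of the numbers $\lambda_i+\gamma$. Then
$$G'=G/H\ge1,\qquad H'=\frac{H^2}{N}\sum_i(\lambda_i+\gamma)^{-2}\ge1,\qquad \frac{d(\gamma)}N=1-\frac\gamma{H(\gamma)}.$$
Both inequalities are strict unless $\mathbf K$ is a multiple of $\mathbf I$.

For $\mathbf z\ne\mathbf 0$ and $\mathbf w=(\mathbf K+\gamma\mathbf I)^{-1}\mathbf z$,
$$\partial_\gamma\log P=\frac1{H(\gamma)}-\frac{\|\mathbf w\|^2}{\mathbf w^\top(\mathbf K+\gamma\mathbf I)\mathbf w}.$$
This has the sign of $\mathbf w^\top\mathbf K\mathbf w/\|\mathbf w\|^2-(H(\gamma)-\gamma)$. At a minimizer $\gamma\in(0,\infty)$, we therefore have
$$\mathbf w^\top(\mathbf K+\gamma\mathbf I)\mathbf w=H\|\mathbf w\|^2,\qquad \mathbf w^\top\mathbf K\mathbf w=(H-\gamma)\|\mathbf w\|^2=\frac{d(\gamma)}NH\|\mathbf w\|^2. \tag{2}$$

We write $\mathrm{GM}$ for the geometric mean of a vector. We also use Chebyshev's association inequality: reweighting a distribution on the eigenvalues by a positive nondecreasing function cannot decrease the mean of a nondecreasing function.

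**Lemma A.1.** *Let $\mathbf K$ be positive definite and not a multiple of $\mathbf I$, and let $\mathbf w\ne\mathbf 0$. Suppose that $\gamma\in(0,\infty)$ minimizes $P((\mathbf K+\gamma\mathbf I)\mathbf w;\mathbf K,\cdot)$ on $[0,\infty]$. Then $\delta\mapsto P(\mathbf K\mathbf w;\mathbf K,\delta)$ has a positive derivative at $0$, and $0$ is its unique minimizer on $[0,\infty]$.*

*Proof.* Work in an orthonormal eigenbasis. Write $s_i=s_\delta(\lambda_i)$ and $\bar P(\delta)=P(\mathbf K\mathbf w;\mathbf K,\delta)$.

*Case $\delta\le\gamma$.* The vector $(\mathbf K+\delta\mathbf I)^{-1}\mathbf K\mathbf w$ has entries $s_iw_i$. For $0\le\delta<\gamma$, Chebyshev's inequality and (2) give
$$\frac{\sum_i s_i^2w_i^2\lambda_i}{\sum_i s_i^2w_i^2}\ge\frac{\sum_i w_i^2\lambda_i}{\sum_i w_i^2}=H(\gamma)-\gamma>H(\delta)-\delta .$$
Thus $\bar P'>0$ on $[0,\gamma)$, and $\bar P(\delta)>\bar P(0)$ for $0<\delta\le\gamma$.

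*Case $\gamma<\delta<\infty$.* Define probability vectors $\mu_i\propto w_i^2(\lambda_i+\gamma)$ and $\nu_i\propto w_i^2\lambda_i$. Then $\nu$ is $\mu$ reweighted by the increasing function $s_\gamma$. With $\tau=\gamma/\delta$, put
$$v_i=\frac{\lambda_i+\gamma}{\lambda_i+\delta}=\tau+(1-\tau)s_i .$$
Optimality of $\gamma$ against $\delta$ says that $\sum_i\mu_iv_i\ge\mathrm{GM}(v)$. The function $x\mapsto\log(\tau+(1-\tau)e^x)$ is strictly convex, so $\mathrm{GM}(v)>\tau+(1-\tau)\mathrm{GM}(s)$. Hence $\sum_i\mu_is_i>\mathrm{GM}(s)$, and
$$\frac{\bar P(\delta)}{\bar P(0)}=\frac{\sum_i\nu_is_i}{\mathrm{GM}(s)}\ge\frac{\sum_i\mu_is_i}{\mathrm{GM}(s)}>1 .$$

*Case $\delta=\infty$.* Optimality gives $\sum_i\mu_i(\lambda_i+\gamma)\ge G(\gamma)>G(0)+\gamma$. Therefore
$$\frac{\bar P(\infty)}{\bar P(0)}=\frac{\sum_i\nu_i\lambda_i}{G(0)}\ge\frac{\sum_i\mu_i\lambda_i}{G(0)}>1.\qquad\square$$

**Proof of Theorem 3.1.** Put $\mathbf w=(\mathbf K+\gamma_1\mathbf I)^{-1}\mathbf y$, so that $\mathbf z_2=\mathbf K\mathbf w$. Lemma A.1 gives $\gamma_2=0$. Hence $\mathbf y_2=\mathbf y_1$, and all later steps repeat step 2.

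Let $\mathbf k_x$ be the vector of kernel values between $x$ and the training inputs. The teacher and the student both have mean $\mathbf k_x^\top\mathbf w$. By (2),
$$\frac{\sigma_2^2}{\sigma_1^2}=\frac{\mathbf w^\top\mathbf K\mathbf w}{\mathbf w^\top(\mathbf K+\gamma_1\mathbf I)\mathbf w}=\frac{d_1}{N}.$$
The posterior variance is $\sigma_t^2\big(k(x,x)-\mathbf k_x^\top(\mathbf K+\gamma_t\mathbf I)^{-1}\mathbf k_x\big)$. At $\gamma_t=0$ it vanishes at the training inputs, and the comparison with the teacher follows from $\mathbf K^{-1}\succeq(\mathbf K+\gamma_1\mathbf I)^{-1}$. $\square$

**Proof of Theorem 3.2.** Let $P_t=P(\mathbf y_{t-1};\mathbf K_t,\gamma_t)$ and $\beta=d_t/N$. We claim that
$$\|\mathbf y_t-\mathbf y_{t-1}\|\le(1-\beta)\sqrt{P_t},\qquad \|\mathbf y_{t-1}\|^2-\|\mathbf y_t\|^2\le(1-\beta^2)P_t,\qquad P_{t+1}\le\beta^2P_t. \tag{3}$$
These are immediate if $\mathbf y_{t-1}=\mathbf 0$, or if $\gamma_t=0$, where $\beta=1$. They also hold if $\gamma_t=\infty$, where $\beta=0$ and $P_t=\|\mathbf y_{t-1}\|^2$.

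Otherwise, let $\mathbf w=(\mathbf K_t+\gamma_t\mathbf I)^{-1}\mathbf y_{t-1}$ and $H=H(\gamma_t)$, with all means computed from $\mathbf K_t$. We have $\gamma_t=(1-\beta)H$, and (2) gives $P_t=G(\gamma_t)H\|\mathbf w\|^2\ge H^2\|\mathbf w\|^2$. The first two claims follow from
$$\|\mathbf y_t-\mathbf y_{t-1}\|=\gamma_t\|\mathbf w\|=(1-\beta)H\|\mathbf w\|,$$
$$\|\mathbf y_{t-1}\|^2-\|\mathbf y_t\|^2=2\gamma_t\mathbf w^\top\mathbf K_t\mathbf w+\gamma_t^2\|\mathbf w\|^2=(1-\beta^2)H^2\|\mathbf w\|^2 .$$
The next student may choose $(\mathbf K_t,0)$, so
$$P_{t+1}\le G(0)\,\mathbf w^\top\mathbf K_t\mathbf w=\beta P_t\,\frac{G(0)}{G(\gamma_t)}.$$
The last ratio is the geometric mean of the $s_{\gamma_t}(\lambda_i)$, whose arithmetic mean is $\beta$. This proves (3).

Consequently,
$$\|\mathbf y_t-\mathbf y_{t-1}\|\le\sqrt{P_t}-\sqrt{P_{t+1}},\qquad \|\mathbf y_{t-1}\|^2-\|\mathbf y_t\|^2\le P_t-P_{t+1}.$$
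Sum over $t$, using $P_1=(1-R^2)\|\mathbf y\|^2$ and $P_2\le(d_1/N)^2P_1$. This gives the three bounds. A sequence of finite length converges. $\square$

**Proof of Proposition 4.1.** With $\mathbf w=(\mathbf K+\gamma_1\mathbf I)^{-1}\mathbf y$, we have $\mathbf z_2=(\mathbf K+\alpha\gamma_1\mathbf I)\mathbf w$. Apply Lemma A.1 to the matrix $\mathbf K+\alpha\gamma_1\mathbf I$ and the noise parameter $(1-\alpha)\gamma_1$. It shows that $P(\mathbf z_2;\mathbf K,\cdot)$ is minimized over $[\alpha\gamma_1,\infty]$ at $\alpha\gamma_1$, where its derivative is positive. Hence $\gamma_2<\alpha\gamma_1$, and
$$h(\lambda)=s_{\gamma_1}(\lambda)\frac{\lambda+\alpha\gamma_1}{\lambda+\gamma_2}>s_{\gamma_1}(\lambda).\qquad\square$$

## B Proofs of the Asymptotic Results

In an orthonormal eigenbasis, $\mathbf y$ has coordinates $(1+\lambda_i/\gamma_*)^{1/2}\xi_i$ with independent standard normal $\xi_i$. Our claims concern only the distribution for each $N$, so we may use one sequence $\xi_1,\xi_2,\dots$ for all $N$ and prove almost sure statements.

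Fix a sequence with $\xi_1\ne0$ and $m^{-1}\sum_{i\le m}\xi_i^2\to1$. How large $N$ must be may depend on this sequence, but never on the step $t$. We take $\alpha>0$ until the proof of part (D).

### B.1 Spectral sums

Call $g$ *admissible* if it is a bounded rational function on $[0,\infty)$ with $g(0)=0$. Define
$$J(g)=\frac{\sin p\pi}{\pi}\int_0^\infty g(u)\,u^{-1-p}\,du .$$
Beta integrals and a change of variables give
$$J(s_1)=1,\qquad J(s_1^2)=1-p,\qquad J\big(g(a\,\cdot)\big)=a^pJ(g)\quad(a>0). \tag{4}$$
Comparison with an integral gives $d(\delta)\le C'\delta^{-p}$ for all $N$ and $\delta>0$, with $C'$ nonrandom.

**Lemma B.1.** *For admissible $g$ and $\epsilon>0$, there is a nonrandom $L>0$ such that, for every fixed $M$ and all large $N$,*
$$\Big|\frac1{d(\delta)}\sum_ig(\lambda_i/\delta)\,\xi_i^2-J(g)\Big|\le\epsilon\qquad\text{whenever }LN^{-b}\le\delta\le M\gamma_* .$$

*Proof.* Let $m=\delta^{-p}$. If $m\to\infty$ and $m/N\to0$, then
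$$\frac1m\sum_ig(\lambda_i/\delta)=\int_0^{N/m}g\big(m^b\lambda_{\lceil mx\rceil}\big)\,dx\longrightarrow\int_0^\infty g(x^{-b})\,dx,$$
because the integrand is dominated by a multiple of $\min(1,x^{-b})$. Dividing by the same limit for $g=s_1$ gives $J(g)$. This proves the claim without the weights $\xi_i^2$, with error $\epsilon/2$ for a suitable $L$.

For each $\eta>0$ there is a $C_\eta$ with $|\sum_{i\le m}(\xi_i^2-1)|\le\eta m+C_\eta$ for all integers $m$. For $a_1\ge\dots\ge a_N\ge0$, summation by parts yields
$$\Big|\sum_ia_i(\xi_i^2-1)\Big|\le\eta\sum_ia_i+C_\eta a_1 . \tag{5}$$
An admissible $g$ is a Lipschitz function of $s_1(u)\in[0,1]$, say with constant $\ell$. Thus $g=(g+\ell s_1)-\ell s_1$ is a difference of nondecreasing functions with values between $0$ and $2\ell s_1$. Apply (5) to both. Since $d(\delta)\ge d(M\gamma_*)\to\infty$, the weights change the sum by $o(d(\delta))$, uniformly in $\delta\le M\gamma_*$. $\square$

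Given $\mathbf y$, the vector $\mathbf f$ has mean $s_{\gamma_*}(\mathbf K)\mathbf y$ and covariance $s_{\gamma_*}(\mathbf K)$. The error of $h(\mathbf K)\mathbf y$, where $h$ may depend on $\mathbf y$, is therefore
$$E(h)=E_*+\frac1N\sum_i\big(h(\lambda_i)-s_{\gamma_*}(\lambda_i)\big)^2\Big(1+\frac{\lambda_i}{\gamma_*}\Big)\xi_i^2. \tag{6}$$
As functions of $u$, we have $s_1+(1+u)(s_q-s_1)^2=s_q^2+q\,s_q(1-s_q)$. Hence Lemma B.1 and (4) give
$$E(s_{q\gamma_*})/E_*\to\Phi(q)\qquad\text{for each fixed }q>0. \tag{7}$$

### B.2 Comparison with ridge estimates

We have $\mathbf y_t=h_t(\mathbf K)\mathbf y$ and $\mathbf z_t=\varphi_t(\mathbf K)\mathbf y$, where
$$h_0=1,\qquad \varphi_t=\alpha+(1-\alpha)h_{t-1},\qquad h_t=s_{\gamma_t}\varphi_t .$$
In particular, $0\le h_t\le1$ and $\alpha\le\varphi_t\le1$. Inequalities between functions are meant pointwise on $(0,\infty)$. For $\rho>0$, put
$$\varphi^\rho(\lambda)=\alpha+(1-\alpha)s_\rho(\lambda)=\frac{\lambda+\alpha\rho}{\lambda+\rho}.$$

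**Lemma B.2.** *Let $0\le\eta<1$.*

1. *If $h_t\ge s_\rho$ and $\gamma_{t+1}\le(1-\eta)\alpha\rho$, then $h_{t+1}\ge s_{(1-\alpha\eta)\rho}$.*
2. *If $h_t\le s_\rho$ and $\gamma_{t+1}\ge(1+\eta)\alpha\rho$, then $h_{t+1}\le s_{(1+\alpha\eta)\rho}$.*

*Proof.* For $\rho'=(1-\alpha)\rho+\delta$, the difference $s_\delta\varphi^\rho-s_{\rho'}$ has the sign of
$$(\lambda+\alpha\rho)(\lambda+\rho')-(\lambda+\delta)(\lambda+\rho)=(1-\alpha)\rho(\alpha\rho-\delta).$$
Take $\delta=(1\mp\eta)\alpha\rho$. $\square$

### B.3 Locating the student's noise parameter

Let $\mathbf z=\varphi(\mathbf K)\mathbf y$ with $\alpha\le\varphi\le1$, and write $P(\delta)=P(\mathbf z;\mathbf K,\delta)$. For $0<\delta<\infty$, put $s_i=s_\delta(\lambda_i)$, $x=\delta/\gamma_*$ and
$$A=\sum_i\varphi(\lambda_i)^2\xi_i^2\,s_i(1-s_i+xs_i),\qquad B=\sum_i\varphi(\lambda_i)^2\xi_i^2\,(1-s_i+xs_i).$$
In eigencoordinates these are $\sum_i z_i^2s_i(1-s_i)$ and $\sum_i z_i^2(1-s_i)$. Hence
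$$P(\delta)=\frac{B\,G(\delta)}\delta,\qquad \delta\,\partial_\delta\log P=\frac AB-\frac{d(\delta)}N .$$
So $P'$ has the sign of $Q-1$, where $Q=NA/(d(\delta)B)$.

For $\theta>0$ and $q\ge0$, define the admissible function
$$g_{\theta,q}(u)=\Big(\frac{1+\theta u}{1+\alpha\theta u}\Big)^2\,\frac{u(1+\alpha\theta qu)}{(1+u)^2},\qquad\text{and let }F(\theta,q)=J(g_{\theta,q}).$$
The function $F$ is continuous, and nondecreasing in $q$. Substituting $\alpha u$ for $u$ and using (4) gives
$$F(1,q)=\alpha^{p-1}\big(p+(1-p)q\big). \tag{8}$$

**Lemma B.3.** *Let $\hat\gamma$ be any minimizer of $P$ on $[0,\infty]$. Each statement below holds for all large $N$, uniformly in $\varphi$ and $\rho$.*

1. *We have $\hat\gamma\le M\gamma_*$, where $M$ does not depend on $N$ or $\varphi$.*
2. *Suppose that $F(\theta,q)>1$. There are nonrandom $L,c_0>0$ such that $\hat\gamma\le\theta\alpha\rho$ whenever*
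$$\varphi\ge\varphi^\rho,\qquad \rho\ge\max(q\gamma_*,LN^{-b}),\qquad \sum_i(\varphi(\lambda_i)-\alpha)^2\xi_i^2\le c_0N .$$
3. *Suppose that $q>0$ and $F(\theta,q)<1$. If $\varphi\le\varphi^{q\gamma_*}$, then $\hat\gamma\ge\theta\alpha q\gamma_*$.*

*Proof of 1.* Let $\delta\ge\gamma_*$. If $\delta\le1$, the first $\lfloor\delta^{-p}\rfloor$ values $s_i$ are at least $1/(1+C)$, while $d(\delta)\le C'\delta^{-p}$. If $\delta\ge1$, then $s_\delta(\lambda_1)\ge1/(1+C\delta)$ and $d(\delta)\le\operatorname{tr}\mathbf K/\delta$, where $\operatorname{tr}\mathbf K=O(1)$. In both cases, $\sum_is_i^2$ is at least a constant multiple of $d(\delta)/(1+\delta)$.

Let $c_\xi=\inf_m m^{-1}\sum_{i\le m}\xi_i^2>0$. Summation by parts gives
$$A\ge\alpha^2x\sum_is_i^2\xi_i^2\ge\alpha^2c_\xi\,x\sum_is_i^2.$$
Also $B\le\|\mathbf y\|^2=O(N)$ by (5). Thus $Q\ge c_1\delta/(\gamma_*(1+\delta))$ for some $c_1\in(0,1)$. With $M=2/c_1$ and $N$ large, $P$ is strictly increasing on $[M\gamma_*,\infty]$.

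*Proof of 2.* By part 1, it suffices to show that $Q>1$ for $\theta\alpha\rho<\delta\le M\gamma_*$. For such $\delta$ we have $x\ge\alpha\theta q$ and
$$\varphi(\delta u)\ge\varphi^\rho(\theta\alpha\rho u)=\alpha\,\frac{1+\theta u}{1+\alpha\theta u}.$$
Therefore
$$A\ge\alpha^2\sum_ig_{\theta,q}(\lambda_i/\delta)\,\xi_i^2 . \tag{9}$$
Given $\epsilon>0$, Lemma B.1 yields $A\ge\alpha^2(F(\theta,q)-\epsilon)\,d(\delta)$ for a suitable nonrandom $L$.

Next, (5) and the bound on $d$ give $x\sum_is_i\xi_i^2=O(\gamma_*^{-p})=o(N)$, uniformly in $\delta\le M\gamma_*$. By the triangle inequality,
$$B\le\sum_i\varphi(\lambda_i)^2\xi_i^2+o(N)\le(\alpha+\sqrt{c_0})^2N+o(N).$$
For small $\epsilon$ and $c_0$, it follows that $Q>1$.

*Proof of 3.* Let $LN^{-b}\le\delta\le\theta\alpha q\gamma_*$. The inequalities leading to (9) are now reversed, so $A\le\alpha^2(F(\theta,q)+\epsilon)\,d(\delta)$ for large $L$. By (5),
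$$B\ge\alpha^2\sum_i(1-s_i)\xi_i^2\ge\alpha^2N\big(1-C'L^{-p}-o(1)\big).$$
Fix $\epsilon$ small and $L$ large. Then $Q<1$ on this interval, so it contains no minimizer.

It remains to exclude $0\le\delta\le LN^{-b}$. We compare with $\delta=\gamma_*$. Since $\sum_i\log(1+\lambda_i/\gamma_*)=O(\gamma_*^{-p})$, we have $G(\gamma_*)/\gamma_*\to1$. Using $\varphi\le\varphi^{q\gamma_*}$ and (5),
$$P(\gamma_*)=(1+o(1))\sum_i\varphi(\lambda_i)^2\xi_i^2=\alpha^2N+o(N).$$

For $\delta\le LN^{-b}$, put $v_i=G(\delta)/(\lambda_i+\delta)$, so that $P(\delta)\ge\alpha^2\sum_iv_i\xi_i^2$. From $\lambda_i+\delta\le(C+L)i^{-b}$ and $N!\ge(N/e)^N$, we obtain
$$v_i\le C(C+L)e^b\,(i/N)^b .$$
The $v_i$ are thus bounded and nondecreasing in $i$. Applying (5) to $v_N-v_i$ and to a constant sequence gives $\sum_iv_i\xi_i^2=\sum_iv_i+o(N)$.

The same bound shows that $v_i\le1/2$ for $i\le\kappa N$, where $\kappa>0$ is a constant. Since $\prod_iv_i=1$,
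$$\sum_iv_i-N=\sum_i(v_i-1-\log v_i)\ge\lfloor\kappa N\rfloor\big(\log2-\tfrac12\big).$$
Hence $P(\delta)-P(\gamma_*)$ is at least a positive multiple of $N$, uniformly on $[0,LN^{-b}]$. $\square$

### B.4 Proof of Theorem 4.3

*The teacher.* The first step is the case $\alpha=1$ of Lemma B.3, where $\varphi=\varphi^\rho=1$ and $F(\theta,1)=p+(1-p)\theta$. Taking $\theta$ on either side of $1$ gives $\gamma_1/\gamma_*\to1$.

*Part (A).* By (8), $F(1,q)-1$ has the sign of $q-r$, and $r>0$ because $\alpha>\alpha_c$. Fix $0<\epsilon<r/2$. Choose $\eta\in(0,1)$ with
$$F(1+\eta,r-\epsilon)<1<F(1-\eta,r+\epsilon).$$
Fix $0<q_-\le r-\epsilon$ and $q_+\ge r+\epsilon$, and suppose that
$$s_{q_+\gamma_*}\le h_t\le s_{q_-\gamma_*}. \tag{10}$$
The upper bound and (5) give $\sum_i(\varphi_{t+1}(\lambda_i)-\alpha)^2\xi_i^2=o(N)$. For large $N$, Lemma B.3 then yields
$$(1+\eta)\alpha q_-\le\gamma_{t+1}/\gamma_*\le(1-\eta)\alpha q_+ . \tag{11}$$
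By Lemma B.2, $h_{t+1}$ satisfies (10) with the new pair
$$q_-'=\min\{(1+\alpha\eta)q_-,\,r-\epsilon\},\qquad q_+'=\max\{(1-\alpha\eta)q_+,\,r+\epsilon\}.$$

For large $N$, the teacher satisfies (10) with $q_-=\min(1/2,r-\epsilon)$ and $q_+=\max(2,r+\epsilon)$. After a nonrandom number of steps, the pair equals $(r-\epsilon,r+\epsilon)$ and stays there. Only finitely many pairs occur, so one lower bound on $N$ serves for all $t$.

From then on, (11) gives $|\gamma_{t+1}/\gamma_*-\alpha r|\le\epsilon$. Moreover,
$$\|(h_t-s_{r\gamma_*})(\mathbf K)\mathbf y\|^2\le\sum_ig(\lambda_i/\gamma_*)\xi_i^2,\qquad g(u)=(1+u)\big(s_{r-\epsilon}(u)-s_{r+\epsilon}(u)\big)^2 .$$
This $g$ is admissible and $J(g)=O(\epsilon^2)$. By Lemma B.1, (6), (7) and the triangle inequality, $E_t/E_*=\Phi(r)+O(\epsilon)+o(1)$, uniformly in these $t$. Since $\epsilon$ is arbitrary, (A) follows.

*Parts (B) and (C).* Take $q=0$ if $\alpha<\alpha_c$, and any $q\in(0,1)$ if $\alpha=\alpha_c$. By (8), $F(1,q)>1$, so $F(1-\eta,q)>1$ for some $\eta\in(0,1)$. Let $L$ and $c_0$ be given by part 2 of Lemma B.3, and put
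$$\rho_{\min}=\max(q\gamma_*,LN^{-b}),\qquad \Lambda=\frac b{\alpha\eta}.$$
By (6), uniformly in $t$,
$$\sum_ih_t(\lambda_i)^2\xi_i^2\le2NE_t+2\sum_is_{\gamma_*}(\lambda_i)^2\xi_i^2=2NE_t+o(N). \tag{12}$$
Part 1 of Lemma B.3 gives $\gamma_t\le M\gamma_*$ for all $t$. Lemma B.2, applied with its parameter $\eta$ equal to $0$, then shows by induction that $h_t\ge s_{M\gamma_*/\alpha}$ for all $t$.

We claim that, for large $N$, every block of $\lceil\Lambda\log N\rceil$ steps contains a step with
$$E_t\ge c_0/3\qquad\text{or}\qquad h_t\ge s_{\rho_{\min}} . \tag{13}$$
Suppose that a block starting at $t_0$ contains no such step. Put $\rho_j=(1-\alpha\eta)^jM\gamma_*/\alpha$, so that $h_{t_0}\ge s_{\rho_0}$. Assume that $h_{t_0+j}\ge s_{\rho_j}$ at some step of the block.

- Since the second alternative in (13) fails, $\rho_j>\rho_{\min}$.
- Since the first fails, (12) gives $\sum_i(\varphi_{t_0+j+1}(\lambda_i)-\alpha)^2\xi_i^2\le c_0N$.

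Lemma B.3 now gives $\gamma_{t_0+j+1}\le(1-\eta)\alpha\rho_j$, and Lemma B.2 gives $h_{t_0+j+1}\ge s_{\rho_{j+1}}$. By induction, $\rho_j>\rho_{\min}$ throughout the block. At its last step, however, $\rho_j=O(N^{-b-1})<\rho_{\min}$. This contradiction proves the claim.

If $\alpha<\alpha_c$, then $\rho_{\min}=LN^{-b}$. The second alternative in (13) gives $h_t(\lambda_i)\ge1/(1+CL)$ for all $i$, so $2E_t\ge(1+CL)^{-2}-o(1)$ by (12). This proves (C) with $c=\frac13\min\{c_0,(1+CL)^{-2}\}$.

If $\alpha=\alpha_c$, then $\rho_{\min}=q\gamma_*$ for large $N$. The second alternative gives $h_t\ge s_{q\gamma_*}\ge s_{\gamma_*}$, so $E_t/E_*\ge\Phi(q)-o(1)$ by (6) and (7). The first gives $E_t/E_*\ge c_0/(3E_*)\to\infty$. Since $\Phi(q)\to\infty$ as $q\to0$, (B) follows.

*Part (D).* We have $\gamma_1/\gamma_*\to1$, so Theorem 3.1 gives $\mathbf y_t=\mathbf y_1$ for all $t\ge1$ when $N$ is large. The error estimate in part (A), with $r=1$, gives $E_1/E_*\to1$. $\square$

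### B.5 Proof of Proposition 4.4

With $D=\alpha(1-\alpha)\|\mathbf y-\mathbf y_{t-1}\|^2$, we have
$$\alpha\|\mathbf y-\mathbf f\|^2+(1-\alpha)\|\mathbf y_{t-1}-\mathbf f\|^2=\|\mathbf z_t-\mathbf f\|^2+D .$$
At noise parameter $\delta$, the marginal likelihood is therefore multiplied by $\exp(-D/(2\sigma^2\delta))$. Maximizing over $\sigma^2$ replaces $P$ by
$$\tilde P(\delta)=(B+D)\,G(\delta)/\delta,$$
and $Q$ by $NA/(d(\delta)(B+D))$. The teacher, the formula for the posterior mean, and Lemma B.2 are unchanged. Since $D\le\|\mathbf y\|^2$, the proof of part 1 of Lemma B.3 still applies.

Suppose that $h_{t-1}$ satisfies (10). Then
$$\sum_i\big(1-2s_{q_-\gamma_*}(\lambda_i)\big)\xi_i^2\le\|\mathbf y-\mathbf y_{t-1}\|^2\le\sum_i\big(1+q_+s_{q_+\gamma_*}(\lambda_i)\big)\xi_i^2 ,$$
so $D=\alpha(1-\alpha)N+o(N)$ by (5). In parts 2 and 3 of Lemma B.3, the bounds on $B/N$ were arbitrarily close to $\alpha^2$. They now give bounds on $(B+D)/N$ arbitrarily close to $\alpha$, while the bounds on $A$ are unchanged. The interval $[0,LN^{-b}]$ is still excluded, because $\tilde P\ge P+D$ everywhere and $\tilde P(\gamma_*)=P(\gamma_*)+D+o(N)$.

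Thus, under (10), parts 2 and 3 hold with $\alpha F$ in place of $F$. The proof of Theorem 4.3(A) then applies with $r$ replaced by the root of $\alpha F(1,q)=1$. By (8), this root is $(b\,\alpha^{-1/b}-1)/(b-1)$, which is positive for every $\alpha\in(0,1]$. $\square$
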